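# A short proof of adaptivity and efficient weighting in structural VARs with higher-order moments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the main theorem of Keweloh and Wang on two-step GMM estimation of structural vector autoregressions. The theorem says that the least-squares slopes and the structural estimator are jointly asymptotically normal, that the structural estimator is adaptive, and that the conventional weighting is optimal. The proof writes the moment function as a deterministic smooth matrix times a parameter-free random vector. Both estimation steps are then linearized by one exact identity, and a direct bound on a characteristic function supplies the normal limit. No uniform law of large numbers, stochastic equicontinuity argument, ergodic theorem or martingale central limit theorem is invoked. The argument also needs fewer moments. For independent shocks and the usual cokurtosis conditions, six suffice in place of more than eight.

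## 1 Introduction

Coskewness and cokurtosis restrictions are widely used to estimate structural vector autoregressions (SVARs) by the generalized method of moments (GMM), see, e.g., Lanne and Luoto (2021), Keweloh (2021) and Guay (2021). In practice the restrictions are applied to least-squares residuals, so the first-step error could affect both inference and the choice of weight. Keweloh and Wang (2023, Proposition 3.2 and Corollary 3.3), henceforth KW, derive the joint limit of the two steps. They show that in a stable VAR without intercept the first-step error affects neither.

Their proof follows the general theory of two-step GMM (Hansen, 1982; Newey and McFadden, 1994, Section 6), which leaves two technical tasks. First, mean-value expansions evaluate sample Jacobians at random points. KW control these by a uniform law of large numbers, obtained from the ergodic theorem, integrable envelopes and stochastic equicontinuity (their Lemma A.2). Second, the moments of the two steps need a joint normal limit. KW obtain it by verifying the conditions of a central limit theorem for martingale arrays (their Lemma A.1).

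The proof given here removes the first task. A candidate shock is linear in the true shock and the lagged data, and the moment function is a polynomial. The sample moment function therefore equals $L(\theta)\bar w_T$, where $L$ is deterministic and smooth and $\bar w_T$ is a single sample mean. Convergence of this mean is all that the linearization requires. The second task is settled by a telescoping inequality that needs no truncation, stopping time or bound on the largest summand. Beyond basic measure theory, the only outside results used are Lévy's continuity theorem and the Slutsky and continuous mapping theorems.

The theorem is due to KW, and the ingredients of the proof have precedents. Treating an estimator through finitely many sample means is classical (Chiang, 1956). The closest works are Mesters and Zwiernik (2024), who use multilinearity to separate the demixing matrix from the sample moments of iid data, and Jiang (2025, Appendix C), who replaces VAR residuals by true errors in moments up to order three and then applies the delta method. Here the separation is applied to shocks and lags together, so no residual-replacement step is needed. Linearizing the population moment and absorbing the remainder follows Pakes and Pollard (1989). Lemma A.2 is a special case of the theorem of Billingsley (1961) and Ibragimov (1963). Its proof combines the compensated exponential used by Brown (1971) with the remaining-variance device used by Bolthausen (1982) and Röllin (2018). The contribution is the short, complete argument assembled from these ideas, together with the weaker moment condition.

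Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs.

## 2 The SVAR and its higher-order moment conditions

Let $y_t\in\mathbb R^n$ follow

$$
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad u_t=B_0\varepsilon_t ,
$$

with known lag order $p$, and let $\mathbb B$ be the set of nonsingular $n\times n$ matrices.

**Assumption 2.1.**

(i) $\det(I_n-\sum_{j=1}^pA_jz^j)\neq0$ for $|z|\le1$, $B_0\in\mathbb B$, and $(y_t)$ is the stationary solution.

(ii) The vectors $\varepsilon_t$, $t\in\mathbb Z$, are iid with mean zero and covariance $I_n$.

Thus $y_t=\sum_{h\ge0}\Theta_h\varepsilon_{t-h}$ with $\sum_h\|\Theta_h\|<\infty$. In particular, $Z_{t-1}=(y_{t-1}',\dots,y_{t-p}')'$ has mean zero and is independent of $\varepsilon_t$. The components of $\varepsilon_t$ may be dependent.

Write $\alpha=\operatorname{vec}(A_1,\dots,A_p)$, identify $B\in\mathbb B$ with $\beta=\operatorname{vec}B$, and let $\theta=(\alpha',\beta')'$ have true value $\theta_0$. Fix a polynomial map $g:\mathbb R^n\to\mathbb R^K$ of degree at most $r$, where $r\ge2$, and define

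$$
e_t(\theta)=B^{-1}\{y_t-(Z_{t-1}'\otimes I_n)\alpha\},\qquad g_t(\theta)=g(e_t(\theta)),\qquad g_t=g_t(\theta_0)=g(\varepsilon_t).
$$

In KW each component of $g$ is a monomial minus a constant, such as $x_i^2-1$, $x_i^2x_j$ or $x_i^3x_j$.

A bar denotes an average over $t=1,\dots,T$. The first step is the least-squares estimator $\hat\alpha_T$. The second step minimizes

$$
Q_T(\beta)=\bar g_T(\hat\alpha_T,\beta)'\,\hat W_T\,\bar g_T(\hat\alpha_T,\beta),
$$

where $\hat W_T$ is symmetric without loss of generality.

## 3 Asymptotic distribution and efficiency of the two-step estimator

Let $G_\alpha=\mathbb E[\partial g_t(\theta_0)/\partial\alpha']$ and $G_\beta=\mathbb E[\partial g_t(\theta_0)/\partial\beta']$.

**Assumption 3.1.**

(i) $\mathbb E[g_t]=0$ and $\operatorname{rank}G_\beta=n^2$.

(ii) $\hat W_T\xrightarrow{p}W$, with $W$ positive definite.

(iii) $\mathbb E\|\varepsilon_t\|^r<\infty$ and $\mathbb E\|g_t\|^2<\infty$.

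Parts (i) and (ii) are those of KW. Part (iii) follows from their condition $\mathbb E\|\varepsilon_t\|^{(2+\delta)r}<\infty$ for some $\delta>0$. Their smoothness and envelope condition is not needed.

For their second- to fourth-order conditions, KW thus require more than eight moments. No shock enters those conditions with a power above three, so under mutual independence (iii) holds with six moments. The difference matters for their independent-shock simulations. The Pearson type IV density used there decays like $|x|^{-8}$, and so has a sixth moment but no eighth.

Call $\hat\beta_T$ a *consistent GMM estimator* if $\hat\beta_T\xrightarrow{p}\beta_0$ and $\nabla Q_T(\hat\beta_T)=0$ with probability tending to one. KW's proof takes both properties of the minimizer as given. Proposition 3.4 below establishes them.

Put $\hat\theta_T=(\hat\alpha_T',\hat\beta_T')'$ and

$$
\begin{gathered}
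m_t=(Z_{t-1}\otimes I_n)u_t,\qquad \Gamma=\mathbb E[Z_{t-1}Z_{t-1}'],\qquad M=\Gamma\otimes I_n,\qquad \Sigma_u=B_0B_0',\\
S_{gg}=\mathbb E[g_tg_t'],\qquad S_{mg}=\mathbb E[m_tg_t'],\\
H=(G_\beta'WG_\beta)^{-1}G_\beta'W,\qquad g_t^\perp=g_t+G_\alpha M^{-1}m_t .
\end{gathered}
$$

**Proposition 3.2.** *Under Assumptions 2.1 and 3.1, every consistent GMM estimator satisfies*

$$
\sqrt T(\hat\theta_T-\theta_0)=\sqrt T\,\bar\psi_T+o_p(1)\ \Rightarrow\ \mathcal N(0,V_\theta),
\qquad
\psi_t=\begin{pmatrix}M^{-1}m_t\\-Hg_t^\perp\end{pmatrix}. \tag{1}
$$

*The blocks of the symmetric matrix $V_\theta=\mathbb E[\psi_t\psi_t']$ are*

$$
\begin{gathered}
V_\theta^{(\alpha,\alpha)}=\Gamma^{-1}\otimes\Sigma_u,\qquad V_\theta^{(\beta,\beta)}=HS_\perp H',\\
V_\theta^{(\alpha,\beta)}=-\big[(\Gamma^{-1}\otimes\Sigma_u)G_\alpha'+M^{-1}S_{mg}\big]H',
\end{gathered}
$$

*where*

$$
S_\perp=\mathbb E[g_t^\perp g_t^{\perp\prime}]=S_{gg}+G_\alpha M^{-1}S_{mg}+S_{mg}'M^{-1}G_\alpha'+G_\alpha(\Gamma^{-1}\otimes\Sigma_u)G_\alpha' .
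$$

The two steps interact only through $G_\alpha$ and $S_{mg}$. Each is the expectation of a function of $\varepsilon_t$ multiplied by the centered vector $Z_{t-1}$, and this gives adaptivity.

**Corollary 3.3.** *Under the same assumptions, $G_\alpha=0$ and $S_{mg}=0$. Hence $g_t^\perp=g_t$, $S_\perp=S_{gg}$ and*

$$
V_\theta=\begin{pmatrix}\Gamma^{-1}\otimes\Sigma_u&0\\0&HS_{gg}H'\end{pmatrix}.
$$

*Moreover, $\hat\beta_T$ differs by $o_p(T^{-1/2})$ from any consistent GMM estimator that uses $\alpha_0$ in place of $\hat\alpha_T$. If $S_{gg}$ is invertible, then $W=S_{gg}^{-1}$ minimizes $HS_{gg}H'$ in the positive semidefinite order, and the minimum is $(G_\beta'S_{gg}^{-1}G_\beta)^{-1}$.*

KW's limit for the impulse responses is the delta method applied to this corollary.

Consistency requires a labeling of the shocks. With KW's moment conditions and $\hat W_T=I_K$, for example, $Q_T(-\beta)=Q_T(\beta)$, so an arbitrary unrestricted minimizer need not converge to $\beta_0$. In the next result the set $\mathcal B$ encodes the labeling.

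**Proposition 3.4.** *Let Assumptions 2.1 and 3.1 hold. Let $\mathcal B\subset\mathbb B$ contain $\beta_0$ in its interior and contain no other zero of $\beta\mapsto\mathbb E[g_t(\alpha_0,\beta)]$. Suppose that either*

*(a) $\mathcal B$ is compact, or*

*(b) $\mathcal B$ is closed in $\mathbb B$ and $g$ includes all variance and covariance conditions.*

*Then $Q_T$ attains its minimum on $\mathcal B$ with probability tending to one, and any measurable minimizer is a consistent GMM estimator. Every sufficiently small closed ball around $\beta_0$ is an admissible $\mathcal B$.*

## 4 Conclusion

The asymptotic theory of two-step SVAR-GMM rests on two features of the model. Because the moments are polynomial, they depend on the sample only through one finite vector of averages, which gives the linear expansion. Because the lags are centered and independent of the current shock, the first step drops out of that expansion. Using these features directly yields the theorem of KW by elementary means and under weaker moment conditions.

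## Appendix A: Proof

Lemmas A.1 and A.2 below refer to the two lemmas stated and proved in Section A.1.

**Proof of Proposition 3.2.** Each of $m_t$, $g_t$ and $\psi_t$ has the form $C_t\xi_t$, where $\xi_t=(u_t',g_t')'$ and $C_t$ is affine in $Z_{t-1}$. By Lemma A.2, $\bar m_T$ and $\bar g_T(\theta_0)$ are $O_p(T^{-1/2})$ and $\sqrt T\bar\psi_T\Rightarrow\mathcal N(0,\mathbb E[\psi_t\psi_t'])$. The stated blocks follow by multiplying out $\mathbb E[\psi_t\psi_t']$ with $\mathbb E[m_tm_t']=\Gamma\otimes\Sigma_u$. It remains to check that $\Gamma$ is invertible and to prove the expansion in (1).

*Step 1: least squares.* Let $c=(c_1',\dots,c_p')'\ne0$ have first nonzero block $c_j$. Then $c'Z_{t-1}$ is $c_j'u_{t-j}$ plus a function of earlier shocks, so $c'\Gamma c\ge c_j'\Sigma_uc_j>0$. By Lemma A.1, $\hat\Gamma=T^{-1}\sum_tZ_{t-1}Z_{t-1}'\xrightarrow{p}\Gamma$. The normal equations then give

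$$
\hat\alpha_T-\alpha_0=(\hat\Gamma^{-1}\otimes I_n)\bar m_T=M^{-1}\bar m_T+o_p(T^{-1/2}). \tag{2}
$$

*Step 2: factorization.* Let $w_t$ list the monomials of degree $0,\dots,r$ in the entries of $(\varepsilon_t,Z_{t-1})$. The candidate shock

$$
e_t(\theta)=B^{-1}\{B_0\varepsilon_t-(Z_{t-1}'\otimes I_n)(\alpha-\alpha_0)\}
$$

is linear in those entries. Therefore

$$
g_t(\theta)=L(\theta)w_t, \tag{3}
$$

where the nonrandom matrix $L(\theta)$ is polynomial in $\alpha$ and $B^{-1}$, hence smooth in $\theta$. Minkowski's inequality gives $\mathbb E\|Z_{t-1}\|^r<\infty$. So $\mu=\mathbb E[w_t]$ exists, and $\bar w_T\xrightarrow{p}\mu$ by Lemma A.1.

The function $L(\theta)\mu=\mathbb E[g_t(\theta)]$ vanishes at $\theta_0$, and by (3) its Jacobian there is $(G_\alpha,G_\beta)$. Because it vanishes, we have the exact identity

$$
\bar g_T(\theta)=\bar g_T(\theta_0)+L(\theta)\mu+\{L(\theta)-L(\theta_0)\}(\bar w_T-\mu).
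$$

Evaluate this at $\hat\theta_T$ and put $\Delta_T=\|\hat\theta_T-\theta_0\|=o_p(1)$. Since $L$ is differentiable, the last term is $\Delta_T\,o_p(1)$, and

$$
\bar g_T(\hat\theta_T)=\bar g_T(\theta_0)+G_\alpha(\hat\alpha_T-\alpha_0)+G_\beta(\hat\beta_T-\beta_0)+\Delta_T\,o_p(1). \tag{4}
$$

*Step 3: first-order condition.* The matrix $\hat G=\partial\bar g_T(\hat\theta_T)/\partial\beta'$ has columns $\partial_{\beta_j}L(\hat\theta_T)\,\bar w_T$, so $\hat G\xrightarrow{p}G_\beta$ by continuity. Hence

$$
\hat H=(\hat G'\hat W_TG_\beta)^{-1}\hat G'\hat W_T
$$

exists with probability tending to one, converges in probability to $H$, and satisfies $\hat HG_\beta=I$. The first-order condition says that $\hat H\bar g_T(\hat\theta_T)=0$. Multiplying (4) by $\hat H$ gives

$$
\hat\beta_T-\beta_0=-\hat H\{\bar g_T(\theta_0)+G_\alpha(\hat\alpha_T-\alpha_0)\}+\Delta_T\,o_p(1). \tag{5}
$$

By (2) and (5), $\Delta_T\le O_p(T^{-1/2})+\Delta_T\,o_p(1)$, so $\Delta_T=O_p(T^{-1/2})$. Substituting (2) into (5) yields $\hat\beta_T-\beta_0=-H\bar g_T^\perp+o_p(T^{-1/2})$, which with (2) is (1). ∎

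**Proof of Corollary 3.3.** Let $\dot g$ be the Jacobian of $g$. Since $Z_{t-1}$ is centered and independent of $\varepsilon_t$,

$$
G_\alpha=-\mathbb E[\dot g(\varepsilon_t)]B_0^{-1}(\mathbb E[Z_{t-1}']\otimes I_n)=0,
\qquad
S_{mg}=(\mathbb E[Z_{t-1}]\otimes I_n)\,\mathbb E[u_tg_t']=0 .
$$

This gives $V_\theta$ and the expansion $\hat\beta_T-\beta_0=-H\bar g_T(\theta_0)+o_p(T^{-1/2})$. Steps 2 and 3 give the same expansion when $\alpha_0$ replaces $\hat\alpha_T$.

For optimality, use the Gauss–Markov argument. Let $V^*=(G_\beta'S_{gg}^{-1}G_\beta)^{-1}$ and $H^*=V^*G_\beta'S_{gg}^{-1}$. From $HG_\beta=H^*G_\beta=I$ we get $HS_{gg}H^{*\prime}=H^*S_{gg}H^{*\prime}=V^*$, so

$$
HS_{gg}H'=V^*+(H-H^*)S_{gg}(H-H^*)'\succeq V^* .
$$

Equality holds for $W=S_{gg}^{-1}$, since then $H=H^*$. ∎

**Proof of Proposition 3.4.** Let $\gamma(\beta)=L(\alpha_0,\beta)\mu$ and $Q=\gamma'W\gamma$. We have $\gamma(\beta)=G_\beta(\beta-\beta_0)+o(\|\beta-\beta_0\|)$ with $G_\beta$ injective. So $\beta_0$ is an isolated zero, which proves the claim about balls. A consistent minimizer is interior with probability tending to one and then solves the first-order condition. Only existence and consistency remain.

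(a) The minimum exists by compactness. Since $L$ is uniformly continuous on compact sets and $(\hat\alpha_T,\bar w_T,\hat W_T)\xrightarrow{p}(\alpha_0,\mu,W)$, equation (3) gives $\sup_{\mathcal B}|Q_T-Q|\xrightarrow{p}0$. Hence

$$
Q(\hat\beta_T)\le Q_T(\beta_0)+o_p(1)=o_p(1).
$$

On $\mathcal B$, the function $Q$ is bounded away from zero outside any neighborhood of $\beta_0$. Thus $\hat\beta_T\xrightarrow{p}\beta_0$.

(b) The residual second-moment matrix $\hat\Sigma$ converges in probability to $\Sigma_u$, by the factorization (3) for the polynomial $xx'$ at $B=I_n$. On the set $\{\beta:Q_T(\beta)\le Q_T(\beta_0)\}$ we have, with probability tending to one,

$$
\|\bar g_T(\hat\alpha_T,\beta)\|^2\le Q_T(\beta_0)/\lambda_{\min}(\hat W_T)=o_p(1).
$$

The vector on the left contains the entries of $B^{-1}\hat\Sigma(B^{-1})'-I_n$. With probability tending to one, that set therefore lies in

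$$
\{B:\tfrac14\Sigma_u\preceq BB'\preceq4\Sigma_u\},
$$

a compact neighborhood of $B_0$ in $\mathbb B$. Apply (a) to the intersection of this neighborhood with $\mathcal B$. ∎

### A.1 Lemmas

Both lemmas are standard facts about functions of the iid sequence $(\varepsilon_t)$. They are proved here to keep the argument self-contained.

**Lemma A.1.** *If $Y_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ is integrable, then $\mathbb E|\bar Y_T-\mathbb EY_1|\to0$.*

*Proof.* If $f$ is bounded and depends on finitely many arguments, then sufficiently distant terms are independent and $\operatorname{Var}\bar Y_T=O(1/T)$. Such functions are dense in $L^1$, and changing $f$ by $\eta$ in $L^1$ changes $\mathbb E|\bar Y_T-\mathbb EY_1|$ by at most $2\eta$. ∎

**Lemma A.2.** *Let the vector $\xi_t=\xi(\varepsilon_t)$ and the matrix $C_t=C(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$ be square integrable, with $\mathbb E\xi_t=0$. Then*

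$$
T^{-1/2}\sum_{t=1}^TC_t\xi_t\ \Rightarrow\ \mathcal N(0,V),\qquad V=\mathbb E[C_t\xi_t\xi_t'C_t'] .
$$

*Proof.* Let $\xi_t$ have covariance $\Omega$ and characteristic function $\phi$, and put $\rho(b)=|\phi(b)-e^{-b'\Omega b/2}|$. The two functions in this difference lie within $b'\Omega b/2$ of $1$ and agree to second order at zero. Therefore

$$
\rho(b)\le b'\Omega b,\qquad \rho(b)=o(\|b\|^2)\quad\text{as }b\to0. \tag{6}
$$

Fix $\lambda$ and let $q=\lambda'V\lambda/2$. Define

$$
b_t=\frac{C_t'\lambda}{\sqrt T},\qquad v_t=\tfrac12b_t'\Omega b_t,\qquad
X_t=\sum_{j=1}^tb_j'\xi_j,\qquad q_t=\sum_{j=1}^tv_j,\qquad R_t=(q-q_t)^+ .
$$

We telescope $N_t=e^{iX_t-R_t}$, which satisfies $N_0=e^{-q}$ and $|N_T-e^{iX_T}|\le R_T$. With $d_t=R_{t-1}-R_t\in[0,v_t]$,

$$
N_t-N_{t-1}=e^{iX_{t-1}-R_t}\big(e^{ib_t'\xi_t}-e^{-d_t}\big).
$$

Everything on the right except $\xi_t$ is determined by the shocks before date $t$, and the first factor has modulus at most one. Conditioning on those shocks gives

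$$
|\mathbb EN_t-\mathbb EN_{t-1}|\le\mathbb E|\phi(b_t)-e^{-d_t}|\le\mathbb E[\rho(b_t)+v_t-d_t].
$$

Sum over $t$ and add the bound for $N_T-e^{iX_T}$. Since $\sum_t(v_t-d_t)+R_T=q_T-q+2R_T=|q_T-q|$, stationarity yields

$$
\big|\mathbb Ee^{iX_T}-e^{-q}\big|\le T\,\mathbb E\rho\big(C_1'\lambda/\sqrt T\big)+\mathbb E|q_T-q| .
$$

The first term tends to zero by (6) and dominated convergence. In the second, $q_T$ is the average of the variables $\lambda'C_t\Omega C_t'\lambda/2$, whose mean is $q$ because $C_t$ and $\xi_t$ are independent. So it tends to zero by Lemma A.1. Lévy's continuity theorem gives the claim. ∎
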